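\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}

\newcommand{\calO}{\mathcal{O}}
\newcommand{\tcalO}{\tilde{\mathcal{O}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\DeclareMathOperator{\sign}{sign}

\title{Tight complexity of inference in quantum kernel methods\\ for every coefficient vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each prediction of a quantum kernel model requires estimating a sum of $N$ kernel values, weighted by a trained vector $\alpha$, to additive precision $\eps$. Write $T=\|\alpha\|_1/\eps$. Gil-Fuster et al.\ gave an algorithm with $\calO(T)$ queries to an oracle that itself runs the feature-map circuit $N$ times. Their best bounds on the number of runs of that circuit are $\tcalO(\|\alpha\|_{2/3}/\eps)$, which can be as large as $\sqrt N\,T$, and $\calO(T^2)$.
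In this work, we determine the optimal number of runs for every $\alpha$ and $\eps$, up to absolute constant factors. It never exceeds $\calO(T+N\log N)$, and it improves on the earlier bounds by a factor of up to $\sqrt N$. The algorithm adds the large terms into a single phase and samples the small ones. It also handles mixed-state feature maps. The matching lower bound holds for adaptive algorithms with unlimited quantum memory, and it captures the logarithmic factors. For example, estimating an unweighted sum of $N$ kernel values to error $1$ takes $\Theta(N\log N/\log\log N)$ runs. In the black-box model, these results also settle the gate complexity whenever the feature map has $\Omega(\log T)$ gates.
\end{abstract}

\section{Introduction}

A trained quantum kernel model~\cite{havlicek,schuld} labels a new input $x$ by evaluating $f_\alpha(x)=\sum_{i=1}^N\alpha_ik(x,x_i)$. Each kernel value is an overlap of two states, both prepared by a $G$-gate circuit $U$. Gil-Fuster, Shin, Jerbi, Eisert and Kramer~\cite{source} studied the cost of this inference step at additive precision $\eps$. With $T=\|\alpha\|_1/\eps$, their main result is an algorithm with $\calO(T)$ queries, together with an $\Omega(T)$ lower bound for $N=1$. Their count charges one query for a \emph{training-set oracle}, which is assembled from $N$ controlled calls to $U$. The algorithm therefore calls $U$ of the order of $NT$ times. They obtain smaller gate counts from algorithms that treat the terms separately, with $\tcalO(\|\alpha\|_{2/3}/\eps)$ or $\calO(T^2)$ calls. They leave open the tight rate for general $N$, a lower bound matching the gate count, and the extension to mixed-state feature maps.

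We answer these three questions in their black-box model. We give an algorithm that needs no training-set oracle and calls $U$ only $\calO(T+N\log N)$ times, so the dependence on $N$ becomes additive. More precisely, we give a formula $\calC(\alpha,\eps)$ and prove that $\Theta(\calC(\alpha,\eps))$ calls are necessary and sufficient for each individual coefficient vector (Theorem~\ref{thm:main}). For $N\ge2$, the worst case over vectors with given $N$ and $T$ is
\[
\Theta\!\left(\min\left\{T^2,\ T+\frac{N\log N}{\log\left(e+N\log N/T\right)}\right\}\right)
\]
(Corollary~\ref{cor:worst}). The algorithm uses $\calO((G+\log T)\,\calC)$ gates, against a lower bound of $\Omega(G\,\calC)$ (Theorem~\ref{thm:gates}).

\section{Preliminaries}

\subsection{Problem set-up and notation}

A feature map assigns to each input $x$ an $n$-qubit unitary $U(x)$. Let $\rho(x)$ be the reduced state of $U(x)\ket0$ on a fixed, nonempty set of \emph{feature qubits}, and let $k(x,x')=\operatorname{Tr}[\rho(x)\rho(x')]$. If all $n$ qubits are feature qubits, we call the map \emph{pure}. This is the case treated in~\cite{source}, where $k(x,x')=|\bra0U^\dagger(x)U(x')\ket0|^2$. Otherwise we call the map \emph{mixed}.

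\begin{definition}[Inference task]\label{def:task}
We are given distinct training inputs $x_1,\dots,x_N$, a new input $x$ different from all of them, a precision $\eps>0$, and real coefficients ordered so that $|\alpha_1|\ge\dots\ge|\alpha_N|>0$. Write $k_i=k(x,x_i)$. The task is to output a number within $\eps$ of $f_\alpha(x)=\sum_i\alpha_ik_i$, with probability at least $2/3$.
\end{definition}

\begin{definition}[Access model and costs]\label{def:model}
A \emph{query} is one call to the single-input oracle of~\cite{source}: it applies $U(x')$, $U^\dagger(x')$, or a controlled version of either, for a classically specified input $x'$. The vector $\alpha$ is known in full.

An algorithm is a finite tree acting on a quantum memory of arbitrary size. Each internal vertex either makes a query or applies an oracle-independent quantum operation and branches on its classical outcome. Each leaf carries an output. The query cost is the largest number of queries on a path from the root to a leaf. We write $\sfQ(\alpha,\eps)$ for the least query cost of an algorithm that solves the task for every feature map.

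When counting gates, we charge $G$ for each query and $1$ for each other one- or two-qubit gate. As in~\cite{source}, we assume $n=\calO(G)$.
\end{definition}

The model allows randomness, intermediate measurements, adaptive choices of $x'$, and entanglement across queries to different inputs. The training-set oracle $\sum_iU^\dagger(x_i)\otimes\ket i\!\bra i$ costs $N$ queries, by the construction in~\cite[Lemma~1]{source}.

\begin{definition}[Complexity measure]\label{def:C}
Set
\[
t_i=\frac{|\alpha_i|}{\eps},\qquad T=\sum_{i=1}^Nt_i,\qquad T_K=\sum_{i>K}t_i,\qquad \ell_i=1+\ln i,\qquad r(t,\ell)=\frac{\ell}{\ln(e+\ell/t)}.
\]
For an integer cutoff $0\le K\le N$, define
\begin{equation}\label{eq:C}
\calC_K=T+\sum_{i=1}^K\bigl(1+r(t_i,\ell_i)\bigr)+T_K^2,
\qquad\text{and let}\qquad
\calC(\alpha,\eps)=\min_{0\le K\le N}\calC_K .
\end{equation}
\end{definition}

The value $f_\alpha(x)$ lies in a known interval of length $\|\alpha\|_1$, so no query is needed if $T\le2$. From now on we assume $T>2$.

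\subsection{Hamiltonian simulation and phase estimation}

A unitary $V$ \emph{block-encodes} a Hermitian operator $H$ with $a$ auxiliary qubits if $(\bra{0^a}\otimes I)V(\ket{0^a}\otimes I)=H$. We use two standard subroutines. Hamiltonian simulation implements $e^{\ii\tau H}$ to error $\eta$ from $\calO(1+|\tau|+r(|\tau|,\ln(1/\eta)))$ uses of $V$~\cite{lowchuang,gslw}. Phase estimation recovers $\omega$ to error $\calO(1/M)$ from one copy of $M^{-1/2}\sum_{h=0}^{M-1}e^{2\pi\ii\omega h}\ket h$~\cite{bhmt}. Appendix~\ref{a:toolbox} states both precisely.

\subsection{Related work}

The closest work is~\cite{source}. Its $\tcalO(\|\alpha\|_{2/3}/\eps)$ bound, stated for query budgets of at least $N$, comes from estimating each kernel value separately. The unbiased amplitude estimators of Ambainis, Gily\'en and Kokainis~\cite{agk} simplify that analysis, but term-by-term estimation still leads to the $2/3$-norm. The $\calO(T^2)$ \emph{sample-and-average} algorithm of~\cite[Appendix~E]{source} is what we use for the small coefficients.

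Our algorithm combines several known ideas. The conversion of a probability into a phase is due to Gily\'en, Arunachalam and Wiebe~\cite{gaw}, and Huggins et al.~\cite{huggins} applied it to expectation values. Measuring a linear combination of phases without measuring the individual phases is the principle behind quantum sensor networks~\cite{eldredge,proctor}. Oshio, Wada and Yamamoto~\cite{oshio} add up phases made by signal processing in order to parallelize the estimation of one amplitude. Treating large terms coherently while sampling small ones is familiar from composite Hamiltonian simulation~\cite{hagan}. Recent transducer methods also reduce the cost of sums with unequal terms~\cite{low,an}. In particular, Low~\cite{low} simulates sums of separately queried, noncommuting Hamiltonians at a leading cost of $\ell_{1/2}$ type. Our terms commute, which allows an $\ell_1$ cost.

On the lower-bound side, Zlokapa, Allen and Harrow~\cite{zah} prove bounds for Hamiltonian simulation that hold for every coefficient vector and involve a minimum over a cutoff, like the terms $K+T_K^2$ in Eq.~\eqref{eq:C}. Their oracle returns classical descriptions of the terms, and their bound has no counterpart of $r(t_i,\ell_i)$. A $\log/\log\log$ cost in the precision is known to be necessary for simulating a single Hamiltonian~\cite{bccks}. That result does not apply here directly, because an inference algorithm need not simulate anything. A classical analogue of our superlinear bound is the $\Omega(N\log N)$ cost of computing parity from noisy bits~\cite{frpu}. Our proof builds on the polynomial method~\cite{beals} and the hybrid argument~\cite{bbbv}.

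\section{Results}

Section~\ref{ss:phase} shows how to add kernel values coherently while addressing one training point at a time. Section~\ref{ss:algorithm} gives the algorithm and the main theorem, and Section~\ref{ss:gates} counts gates. Section~\ref{ss:lower} explains the lower bound. Complete proofs are in the appendices.

\subsection{Accumulating a weighted sum in one phase}\label{ss:phase}

Let $\mathrm{SWAP}$ exchange the feature qubits of two $n$-qubit registers, and set
\begin{equation}\label{eq:B}
B_i=\bigl(U(x)\otimes U(x_i)\bigr)^\dagger\,\mathrm{SWAP}\,\bigl(U(x)\otimes U(x_i)\bigr).
\end{equation}
Then $\bra0B_i\ket0=\operatorname{Tr}[\rho(x)\rho(x_i)]=k_i$, for pure and mixed maps alike. One use of $B_i$, controlled or not, takes four queries and $\calO(n)$ other gates.

\begin{lemma}[Phase accumulation]\label{l:accumulate}
Let $B_1,\dots,B_J$ be any unitaries on $n'$ qubits for which $b_j=\bra0B_j\ket0$ is real. Let $w_1,\dots,w_J$ be nonzero reals with $\sum_j|w_j|\le T$. There is a circuit on $n'+\calO(\log T)$ qubits that estimates $\sum_jw_jb_j$ to error $1/2$ with probability at least $11/12$. It uses $B_j$, $B_j^\dagger$ and their controlled versions
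\[
d_j=\calO\bigl(1+|w_j|+r(|w_j|,\ell_j)\bigr)
\]
times, and it uses $\calO\bigl(\log^2T+(n'+\log T)\sum_jd_j\bigr)$ other gates.
\end{lemma}

\begin{proof}[Proof sketch]
Take a clock register of dimension $M=\Theta(T)$, with the operator $\Lambda=\sum_h(h/M)\ket h\!\bra h$. One use of $B_j$ block-encodes $b_j\Lambda$. Simulate this Hamiltonian for a time proportional to $w_j$, with error proportional to $1/j^2$. The Hamiltonians commute, so running the simulations in sequence gives an evolution under $(\sum_jw_jb_j)\Lambda$. A single Fourier measurement then reads out the sum. See Appendix~\ref{aa:accumulate} for the full proof.
\end{proof}

\subsection{Algorithm and query complexity}\label{ss:algorithm}

Phase accumulation spends at least one query on each term. When many coefficients are very small, sampling them is cheaper.

\begin{algo}[Accumulate-and-sample]\label{alg:main}
Choose a cutoff $K$ that minimizes $\calC_K$.
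\begin{enumerate}
\item Apply Lemma~\ref{l:accumulate} to the unitaries $B_1,\dots,B_K$ of Eq.~\eqref{eq:B}, with $w_i=\alpha_i/\eps$. Call the result $F_{\rm head}$. If $K=0$, set $F_{\rm head}=0$.
\item Repeat the following $L=\lceil48T_K^2\rceil$ times. Draw $i>K$ with probability $t_i/T_K$, run the Hadamard test on $B_i$ to get $z\in\{\pm1\}$ with mean $k_i$, and record $T_K\sign(\alpha_i)z$. Call the average $F_{\rm tail}$. If $K=N$, set $F_{\rm tail}=0$.
\item Output $\eps(F_{\rm head}+F_{\rm tail})$.
\end{enumerate}
\end{algo}

\begin{theorem}[Query complexity for every coefficient vector]\label{thm:main}
For every $n\ge1$, every $\alpha$ and every $\eps<\|\alpha\|_1/2$,
\[
\sfQ(\alpha,\eps)=\Theta\!\left(\frac{\|\alpha\|_1}{\eps}+\min_{0\le K\le N}\left\{K+\sum_{i\le K}\frac{\ell_i}{\ln\left(e+\eps\ell_i/|\alpha_i|\right)}+\frac{1}{\eps^2}\Bigl(\sum_{i>K}|\alpha_i|\Bigr)^2\right\}\right)=\Theta\bigl(\calC(\alpha,\eps)\bigr).
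\]
The implied constants are absolute. The statement holds for pure and for mixed feature maps, and Algorithm~\ref{alg:main} attains the upper bound.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} and the lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}[Worst case and comparison]\label{cor:worst}
For every $\alpha$,
\begin{equation}\label{eq:compare}
\sfQ(\alpha,\eps)=\calO\bigl(\min\{T^2,\ \|\alpha\|_{2/3}/\eps,\ T+N\ell_N\}\bigr).
\end{equation}
For given $N$ and $T$, the largest value of $\sfQ(\alpha,\eps)$ is $\Theta(\min\{T^2,\,T+r(T,N\ell_N)\})$, and coefficients of equal magnitude attain this order. For such coefficients the numbers of calls to $U$ are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
\textbf{Regime} & \textbf{Best bound in~\cite{source}} & \textbf{This work}\\
\midrule
$T\le\sqrt N$ & $\calO(T^2)$ & $\Theta(T^2)$\\
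$\sqrt N\le T\le N^{1-\Omega(1)}$ & $\tcalO(\sqrt N\,T)$ & $\Theta(N)$\\
$T=N$ & $\tcalO(N^{3/2})$ & $\Theta(N\log N/\log\log N)$\\
$T\ge N\log N$ & $\tcalO(\sqrt N\,T)$ & $\Theta(T)$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
See Appendix~\ref{a:evaluate}.
\end{proof}

\subsection{Resource estimates}\label{ss:gates}

Besides the model of Definition~\ref{def:model}, we consider the stronger \emph{programmable} access of~\cite[Appendix~B.2]{source}. There, every input $x'$ has a known $s$-bit program $p(x')$. One may apply a unitary $\sum_p\ket p\!\bra p\otimes U_p$ with $U_{p(x')}=U(x')$, or its inverse, at a cost of $\calO(Gs)$ gates. Under this assumption,~\cite{source} obtains $\tcalO(s(G+N)T)$ gates.

\begin{theorem}[Gate complexity]\label{thm:gates}
Write $\calC=\calC(\alpha,\eps)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} uses $\calO((G+\log T)\,\calC)$ gates and $2n+\calO(\log T)$ qubits. Every algorithm in the model of Definition~\ref{def:model} costs $\Omega(G\,\calC)$ gates. Hence the gate complexity is $\Theta(G\,\calC)$ whenever $G=\Omega(\log T)$.
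\item[(b)] With programmable access, $\calO(T)$ oracle calls and $\tcalO(s(GT+\calC))$ gates suffice, where $\tcalO$ hides powers of $\log T$. In particular, $\tcalO(s(GT+\min\{N,T^2\}))$ gates suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, since each query is charged $G$ gates. Part (b) is proved in Appendix~\ref{aa:programmable}.
\end{proof}

These counts exclude classical compilation, which consists of sorting the coefficients, drawing the indices and computing the simulation circuits. None of these steps depends on the feature map or on the new input.

\begin{remark}[One algorithm for both costs]
In~\cite{source}, the best query count and the best gate count come from different algorithms. For $T\ge N\log N$, Algorithm~\ref{alg:main} reaches the $\calO(T)$ query count of~\cite{source} using single-input queries alone. It thus calls $U$ a factor of order $N$ less often than their query-optimal algorithm, and a factor of up to $\sqrt N$ less often than their best algorithm for gates. In exchange, the clock must stay coherent throughout Step~1, whereas term-by-term methods can measure after each term.
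\end{remark}

\subsection{Matching lower bound}\label{ss:lower}

The lower bound already holds when each $U(x_i)$ is a rotation of one qubit. The term $T$ comes from a hybrid argument. For the other terms, we use the fact that any algorithm that estimates $f_\alpha(x)$ also predicts the phase
\[
e^{\ii f_\alpha(x)/\eps}=\prod_{i=1}^Ne^{\ii\alpha_ik_i/\eps}
\]
with constant correlation. After symmetrization, the probability of a leaf that queries each $x_i$ exactly $d_i$ times is a nonnegative polynomial of degree at most $d_i$ in $k_i$. A polynomial of low degree cannot follow the phase of $e^{\ii\alpha_ik_i/\eps}$ perfectly. We quantify the loss in Lemma~\ref{l:one} and show in Lemma~\ref{l:many} that the losses multiply over the coordinates. It follows that some leaf satisfies
\[
\sum_{i=1}^N\left(\frac{t_i}{10D_i}\right)^{4D_i-2}<32,\qquad D_i=d_i+\lceil t_i\rceil .
\]
This inequality forces the terms $r(t_i,\ell_i)$. It also shows that the light, unqueried terms have bounded total variance, which leads to the term $K+T_K^2$. The proof is in Appendix~\ref{a:lower}.

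The hybrid argument remains valid if the training-set oracle is charged as one query. Under that convention, the $\calO(T)$ bound of~\cite{source} is therefore tight for every $\alpha$. The finer dependence on $\alpha$ appears once the calls to $U$ inside that oracle are counted.

\section{Discussion}

Theorem~\ref{thm:main} shows which features of a trained model determine the cost of a prediction. At high precision, only $\|\alpha\|_1$ matters. At lower precision, the cost is set by the number of terms that must be visited and by the total weight of the rest. In between, there is an additional logarithmic cost that no algorithm avoids. For equal weights, a number of queries sublinear in $N$ is possible exactly when $T=o(\sqrt N)$.

The lower bound is a black-box statement. It does not exclude faster methods that exploit the structure of a known feature map, or that compress the training states in advance. We also fix the success probability at $2/3$. Taking medians reaches failure probability $\delta$ at a factor $\calO(\log(1/\delta))$ in cost, and we do not claim that this factor is optimal. Finally, we leave open whether the $\log T$ term in the gate count can be removed for very small $G$.

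\begin{thebibliography}{99}

\bibitem{source} E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert and M. J. Kramer. Optimal algorithmic complexity of inference in quantum kernel methods. arXiv:2604.15214, 2026.

\bibitem{havlicek} V. Havl\'i\v{c}ek et al. Supervised learning with quantum-enhanced feature spaces. \emph{Nature} 567, 209, 2019.

\bibitem{schuld} M. Schuld and N. Killoran. Quantum machine learning in feature Hilbert spaces. \emph{Phys. Rev. Lett.} 122, 040504, 2019.

\bibitem{lowchuang} G. H. Low and I. L. Chuang. Hamiltonian simulation by qubitization. \emph{Quantum} 3, 163, 2019.

\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019. Numbering refers to arXiv:1806.01838.

\bibitem{bhmt} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 53, 2002.

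\bibitem{agk} A. Ambainis, A. Gily\'en and M. Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803, 2026.

\bibitem{gaw} A. Gily\'en, S. Arunachalam and N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. \emph{SODA}, 2019.

\bibitem{huggins} W. J. Huggins, K. Wan, J. McClean, T. E. O'Brien, N. Wiebe and R. Babbush. Nearly optimal quantum algorithm for estimating multiple expectation values. arXiv:2111.09283, 2021.

\bibitem{eldredge} Z. Eldredge, M. Foss-Feig, J. A. Gross, S. L. Rolston and A. V. Gorshkov. Optimal and secure measurement protocols for quantum sensor networks. \emph{Phys. Rev. A} 97, 042337, 2018.

\bibitem{proctor} T. J. Proctor, P. A. Knott and J. A. Dunningham. Multiparameter estimation in networked quantum sensors. \emph{Phys. Rev. Lett.} 120, 080501, 2018.

\bibitem{oshio} K. Oshio, K. Wada and N. Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121, 2025.

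\bibitem{hagan} M. Hagan and N. Wiebe. Composite quantum simulations. \emph{Quantum} 7, 1181, 2023.

\bibitem{low} G. H. Low. Multivariate quantum signal processing. arXiv:2610.01125, 2026.

\bibitem{an} D. An, D. Dong, C. Shao, Y. Zhang and C. Zhao. Transducer-based linear combination of unitaries: theory and applications. arXiv:2609.40073, 2026.

\bibitem{zah} A. Zlokapa, R. R. Allen and A. W. Harrow. Optimal lower bounds for Hamiltonian simulation. arXiv:2607.19852, 2026.

\bibitem{bccks} D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. \emph{STOC}, 2014.

\bibitem{frpu} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.} 23, 1001, 1994.

\bibitem{beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48, 778, 2001.

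\bibitem{bbbv} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1510, 1997.

\bibitem{lcu} A. M. Childs and N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Inf. Comput.} 12, 901, 2012.

\bibitem{sk} C. M. Dawson and M. A. Nielsen. The Solovay--Kitaev algorithm. \emph{Quantum Inf. Comput.} 6, 81, 2006.

\end{thebibliography}

\appendix
\section*{Supplementary Material}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Simulation and estimation toolbox}\label{a:toolbox}

\subsection{Cited results}

\begin{theorem}[Hamiltonian simulation; {\cite{lowchuang}, \cite[Theorem~58 and Lemma~59]{gslw}}]\label{thm:sim}
Let $V$ block-encode a Hermitian operator $H$ with $a\ge1$ auxiliary qubits. Let $\tau\ne0$ be real and let $0<\eta<1/2$. There is a circuit $P$ with
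\[
\bigl\|(\bra{0^{a+2}}\otimes I)P(\ket{0^{a+2}}\otimes I)-e^{\ii\tau H}\bigr\|\le\eta
\]
that uses $V$, $V^\dagger$ and their controlled versions $d=\calO(1+|\tau|+r(|\tau|,\ln(1/\eta)))$ times. It needs $\calO(1)$ work qubits and $\calO(ad)$ other gates, which do not depend on $V$.
\end{theorem}

\begin{theorem}[Phase estimation; {\cite[Theorem~11]{bhmt}}]\label{thm:pe}
Apply the inverse Fourier transform over $\mathbb Z_M$ to $M^{-1/2}\sum_{h=0}^{M-1}e^{2\pi\ii\omega h}\ket h$ and measure, obtaining $y$. For each integer $j\ge2$, the distance between $y/M$ and $\omega$ modulo $1$ is at most $j/M$ with probability at least $1-1/(2j-2)$.
\end{theorem}

\subsection{Properties of the function $r$}

\begin{lemma}\label{l:r}
For positive arguments, the following hold.
\begin{enumerate}
\item[(i)] The function $r$ is nondecreasing in each argument. Also $r(t,\ell)\le\ell$, and $r(ct,c\ell)=c\,r(t,\ell)$ for $c>0$.
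\item[(ii)] $\sum_ir(t_i,\lambda_i)\le r(\sum_it_i,\sum_i\lambda_i)$.
\item[(iii)] If $t_1\ge\dots\ge t_K$ and $\sum_{i\le K}e^{-\lambda_i}\le1/e$, then $\sum_{i\le K}r(t_i,\ell_i)\le\sum_{i\le K}r(t_i,\lambda_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r(t,\ell)=t\,\psi(\ell/t)$, where $\psi(u)=u/g$ and $g=\ln(e+u)\ge1$. Differentiating gives
\[
\psi'(u)=\frac{g-u/(e+u)}{g^2}>0,\qquad \psi''(u)=\frac{2u-(2e+u)g}{(e+u)^2g^3}\le0 .
\]
For the last inequality, use $g\ge1$ if $u\le2e$, and $g\ge\ln(3e)>2$ otherwise. Monotonicity in $\ell$ follows from $\psi'>0$, and the rest of (i) is immediate from the definition. Part (ii) is Jensen's inequality for the concave function $\psi$, with weights proportional to $t_i$.

For (iii), note that $\partial_t\partial_\ell r=-\ell t^{-2}\psi''(\ell/t)\ge0$. So for $t\ge t'$ and $\lambda\ge\lambda'$,
\[
r(t,\lambda')+r(t',\lambda)\le r(t,\lambda)+r(t',\lambda').
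\]
Sorting the $\lambda_i$ into increasing order by such exchanges does not increase $\sum_ir(t_i,\lambda_i)$. After sorting, $i\,e^{-\lambda_i}\le\sum_{j\le i}e^{-\lambda_j}\le1/e$, which means $\lambda_i\ge\ell_i$. Now apply (i).
\end{proof}

\section{The accumulate-and-sample algorithm}

\subsection{Proof of Lemma~\ref{l:accumulate}}\label{aa:accumulate}

\emph{Step 1: The clock.}
Let $m=\lceil\log_2(256T)\rceil$ and $M=2^m$. On an $m$-qubit clock register, let $\Lambda=\sum_{h=0}^{M-1}(h/M)\ket h\!\bra h$. Define a circuit $A$ on the clock, a second $m$-qubit register $u$, and a flag qubit. It applies Hadamard gates to $u$, flips the flag if $u\ge h$, and applies the Hadamard gates again. With the clock in state $\ket h$, the amplitude for $u$ and the flag to return to zero is $|\{u:u<h\}|/M=h/M$. Thus $A$ block-encodes $\Lambda$. The comparison takes $\calO(m)$ gates and $\calO(m)$ work qubits, which are reset exactly. It follows that $B_j\otimes A$ block-encodes the Hermitian operator $b_j\Lambda$, with $n'+m+1$ auxiliary qubits.

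\emph{Step 2: Writing one term.}
Put $\tau_j=128\pi w_j$ and $\eta_j=1/(40j^2)$. Let $P_j$ be the circuit of Theorem~\ref{thm:sim} for $B_j\otimes A$, with time $\tau_j$ and error $\eta_j^2/2$. Since $\ln(2/\eta_j^2)\le9\ell_j$, Lemma~\ref{l:r}(i) gives the stated bound on $d_j$.

For any normalized clock state $\ket\xi$, the inner product of the unit vectors $P_j\ket0\ket\xi$ and $\ket0\,e^{\ii\tau_jb_j\Lambda}\ket\xi$ has real part at least $1-\eta_j^2/2$. Hence
\begin{equation}\label{eq:onestep}
\bigl\|P_j\ket0\ket\xi-\ket0\,e^{\ii\tau_jb_j\Lambda}\ket\xi\bigr\|\le\eta_j .
\end{equation}

\emph{Step 3: Writing all terms.}
Prepare the clock in the uniform superposition. Apply $P_1,\dots,P_J$ in turn, reusing the same auxiliary qubits. Let $F=\sum_jw_jb_j$. By Eq.~\eqref{eq:onestep} and the triangle inequality, the final state is within distance $\sum_j\eta_j\le\pi^2/240<1/24$ of
\[
\ket0\otimes\frac1{\sqrt M}\sum_{h=0}^{M-1}e^{2\pi\ii\omega h}\ket h,\qquad \omega=\frac{64F}{M}.
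\]
Since $|F|\le T$, we have $|\omega|\le1/4$.

\emph{Step 4: Read-out.}
Apply the inverse Fourier transform to the clock and measure it. Represent the outcome by an integer $y\in[-M/2,M/2)$, and output $y/64$. On the ideal state, Theorem~\ref{thm:pe} shows that $y/M$ is within $32/M\le1/16$ of $\omega$ modulo $1$, except with probability $1/62$. Because $|y/M-\omega|\le3/4$, the same bound then holds for the ordinary distance. This gives $|y/64-F|\le1/2$. On the actual state, the failure probability is at most $1/62+1/24<1/12$.

Each use of $B_j$ comes with $\calO(n'+m)$ other gates, and the Fourier transform takes $\calO(m^2)$ gates. \qed

\subsection{Correctness and cost}

\begin{theorem}[Upper bound]\label{thm:upper}
For any cutoff $K$, the three steps of Algorithm~\ref{alg:main} estimate $f_\alpha(x)$ to error $\eps$ with probability at least $5/6$. They use $\calO(\calC_K)$ queries, $\calO((G+\log T)\,\calC_K)$ gates and $2n+\calO(\log T)$ qubits.
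\end{theorem}

\begin{proof}
By Lemma~\ref{l:accumulate}, $F_{\rm head}$ is within $1/2$ of $\sum_{i\le K}\alpha_ik_i/\eps$, except with probability $1/12$. Each value recorded in Step~2 has mean $\sum_{i>K}\alpha_ik_i/\eps$ and absolute value $T_K$. Thus $F_{\rm tail}$ has variance at most $1/48$. By Chebyshev's inequality, it is within $1/2$ of its mean, except with probability $1/12$. A union bound proves correctness.

The number of queries is $4\sum_{i\le K}d_i+4L=\calO(\calC_K)$. The gate and qubit counts follow from Lemma~\ref{l:accumulate} with $n'=2n$, using $n=\calO(G)$ and $\log^2T=\calO(T)$.
\end{proof}

\subsection{Programmable feature maps}\label{aa:programmable}

\begin{proof}[Proof of Theorem~\ref{thm:gates}(b)]
Choose $K$ and draw $L$ indices as in Algorithm~\ref{alg:main}. Form a list of terms: each $i\le K$ enters with weight $\alpha_i/\eps$, and each drawn index $i$ enters, with multiplicity, with weight $T_K\sign(\alpha_i)/L$. The list has $K+L=\calO(\calC)=\calO(T^2)$ entries, and their absolute weights add up to $T$. By the variance bound in the previous proof, the weighted sum of their kernel values is within $1/2$ of $f_\alpha(x)/\eps$, except with probability $1/12$.

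Let $\mu=\log_2T$. Put each entry of absolute weight at least $\mu$ in a group of its own. Pack the other entries greedily into groups of total absolute weight in $[\mu,2\mu)$, leaving at most one lighter group. There are $J\le T/\mu+1$ groups.

Consider a group $I$ with weights $(w_i)_{i\in I}$, and let $w_I=\sum_{i\in I}|w_i|$. Let $W_I$ prepare the index state $\sum_{i\in I}\sqrt{|w_i|/w_I}\,\ket i$ on $\calO(\log T)$ qubits. Following the linear-combination construction of~\cite{lcu,source}, set
\[
B_I=W_I^\dagger\Bigl(\sum_{i\in I}\sign(w_i)\ket i\!\bra i\otimes B_i\Bigr)W_I ,
\]
where the middle factor may act as any unitary on unused index values. Then $w_I\bra0B_I\ket0=\sum_{i\in I}w_ik_i$. To implement $B_I$, load the programs conditioned on the index, apply Eq.~\eqref{eq:B} using four programmable calls, and unload the programs. This takes $\tcalO(|I|s+n)$ further gates. For a controlled version, it suffices to control the signs and the swap.

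Apply Lemma~\ref{l:accumulate} to the unitaries $B_I$ with weights $w_I$, and multiply the result by $\eps$. The output is within $\eps$ of $f_\alpha(x)$ with probability at least $5/6$. Since $\ell_J=\calO(\mu)$, the group $I$ is used $d_I=\calO(w_I+\mu)$ times. So the number of oracle calls is $\calO(T+J\mu)=\calO(T)$. Every group with more than one entry has $d_I=\calO(\mu)$, and therefore $\sum_Id_I|I|=\calO(T+\mu\,\calC)$. The total number of gates is $\tcalO(s(GT+\calC))$. Finally, $\calC\le\min\{\calC_0,\calC_N\}=\tcalO(T+\min\{N,T^2\})$.
\end{proof}

\section{Proof of the matching lower bound}\label{a:lower}

\subsection{Correlation of polynomials with a linear phase}

\begin{lemma}[One variable]\label{l:one}
Let $D\ge1$ be an integer, and let $\tau$ be real with $0<|\tau|\le D$. Every complex polynomial $q$ of degree less than $D$ satisfies
\[
\left|\int_0^1q(k)e^{-\ii\tau k}\,dk\right|\le e^{-\gamma(\tau,D)}\int_0^1|q(k)|\,dk,
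\qquad\text{where}\quad\gamma(\tau,D)=\frac18\left(\frac{|\tau|}{10D}\right)^{4D-2}.
\]
\end{lemma}

\begin{proof}
Let $u(k)=q(k)e^{-\ii\tau k}$ for real $k$. After multiplying $q$ by a constant of modulus one, we may assume that $\int_0^1u$ is real and nonnegative. We show that $u$ can be reconstructed from its imaginary part, so that this part cannot be very small.

Let $\delta=\pm1/(4D)$ and $z=e^{-\ii\tau\delta}$. Let $E$ be the shift operator, $(Eg)(k)=g(k+\delta)$. Then
\[
((E-z)u)(k)=z\,e^{-\ii\tau k}\bigl(q(k+\delta)-q(k)\bigr),
\]
so $E-z$ lowers the degree of the polynomial factor. Hence $(E-z)^Du=0$, and by complex conjugation $(E-\bar z)^D\bar u=0$. Since $|\tau\delta|\le1/4$, we also have
\begin{equation}\label{eq:gap}
|z-\bar z|=2|\sin(\tau\delta)|\ge\frac{2|\tau|}{5D}.
\end{equation}
Define
\[
\Pi=(z-\bar z)^{-(2D-1)}\sum_{j=D}^{2D-1}\binom{2D-1}{j}(E-\bar z)^j(z-E)^{2D-1-j}.
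\]
Each term contains the factor $(E-\bar z)^D$, so $\Pi\bar u=0$. By the binomial theorem, $1-\Pi$ is the same expression summed over $0\le j\le D-1$. Each of those terms contains $(z-E)^D$, so $\Pi u=u$. Therefore
\begin{equation}\label{eq:reconstruct}
u=\Pi(u-\bar u)=2\ii\,\Pi(\operatorname{Im}u).
\end{equation}

Expand $2\Pi=\sum_{j=0}^{2D-1}c_jE^j$. The binomial coefficients in $\Pi$ add up to $2^{2D-2}$. Each product of $2D-1$ linear factors has coefficients of total absolute value at most $2^{2D-1}$. With Eq.~\eqref{eq:gap}, this gives
\[
\sum_j|c_j|\le\left(\frac{4}{|z-\bar z|}\right)^{2D-1}\le\left(\frac{10D}{|\tau|}\right)^{2D-1}=:\kappa .
\]
For $k\in[0,1/2]$, take $\delta>0$. All the points $k+j\delta$ with $0\le j\le2D-1$ then lie in $[0,1]$, so Eq.~\eqref{eq:reconstruct} gives $\int_0^{1/2}|u|\le\kappa\int_0^1|\operatorname{Im}u|$. Taking $\delta<0$ gives the same bound for $\int_{1/2}^1|u|$. Hence
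\[
\int_0^1|\operatorname{Im}u|\ge\frac1{2\kappa}\int_0^1|u| .
\]
The triangle inequality for the $\mathbb R^2$-valued function $(\operatorname{Re}u,|\operatorname{Im}u|)$ reads
\[
\Bigl(\int_0^1\operatorname{Re}u\Bigr)^2+\Bigl(\int_0^1|\operatorname{Im}u|\Bigr)^2\le\Bigl(\int_0^1|u|\Bigr)^2 .
\]
Combining the last two displays, and using $\int_0^1u=\int_0^1\operatorname{Re}u$ and $|u|=|q|$, we obtain
\[
\int_0^1u\le\sqrt{1-\frac1{4\kappa^2}}\int_0^1|q|\le e^{-1/(8\kappa^2)}\int_0^1|q| .\qedhere
\]
\end{proof}

\begin{lemma}[Many variables]\label{l:many}
For $i=1,\dots,N$, let $D_i\ge1$ be an integer and let $\tau_i$ be real with $0<|\tau_i|\le D_i$. Let $p$ be a complex polynomial whose degree in $k_i$ is less than $D_i$ for each $i$. Then
\[
\left|\int_{[0,1]^N}p(k)\,e^{-\ii\sum_i\tau_ik_i}\,dk\right|\le e^{-\sum_i\gamma(\tau_i,D_i)}\int_{[0,1]^N}|p(k)|\,dk .
\]
\end{lemma}

\begin{proof}
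We use induction on $N$. The case $N=1$ is Lemma~\ref{l:one}. For $N>1$, write $k=(k_1,k')$ and set
\[
q(k_1)=\int p(k_1,k')\,e^{-\ii\sum_{i\ge2}\tau_ik_i}\,dk' .
\]
This is a polynomial of degree less than $D_1$. By Lemma~\ref{l:one}, the left side of the claim is at most $e^{-\gamma(\tau_1,D_1)}\int_0^1|q|$. For each fixed $k_1$, the induction hypothesis gives
\[
|q(k_1)|\le e^{-\sum_{i\ge2}\gamma(\tau_i,D_i)}\int|p(k_1,k')|\,dk' .
\]
Integrating over $k_1$ finishes the proof.
\end{proof}

\subsection{The query lower bound}

For $\theta\in\mathbb R^N$, the \emph{rotation instance} with angles $\theta$ is the one-qubit feature map
\[
U(x_i)=\begin{pmatrix}\cos\theta_i&-\sin\theta_i\\ \sin\theta_i&\cos\theta_i\end{pmatrix},
\qquad U(x')=I\quad\text{for all }x'\notin\{x_1,\dots,x_N\}.
\]
Its kernel values are $k_i=\cos^2\theta_i$. For $n>1$, let it act on one feature qubit and trivially on all other qubits.

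\begin{theorem}[Lower bound]\label{thm:lower}
Let $T>2$. If an algorithm of query cost $Q$ solves the task of Definition~\ref{def:task} on all rotation instances, then $\calC(\alpha,\eps)=\calO(Q)$, with an absolute implied constant.
\end{theorem}

\begin{proof}
\emph{Step 1: The total weight.}
Let $\zeta=\arcsin\min\{1,3/T\}$, so that $\zeta\le5/T$. Consider the two instances $\theta_i^\pm=\pi/4\mp\sign(\alpha_i)\zeta/2$. Their kernel values are $k_i^\pm=(1\pm\sign(\alpha_i)\sin\zeta)/2$. The two values of $f_\alpha(x)$ thus differ by $\eps\min\{T,3\}>2\eps$. So the two output distributions have total variation distance at least $1/3$.

Pad every path to $Q$ queries and record all measurement outcomes coherently. Each of the $Q$ query steps becomes a unitary controlled by the record. Its two versions differ by at most $\zeta$ in operator norm. The final states are therefore within distance $Q\zeta$, and so are the output distributions in total variation. This gives
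\begin{equation}\label{eq:T}
T\le15Q .
\end{equation}
In particular, $Q\ge1$. The training-set oracles of the two instances also differ by at most $\zeta$, which justifies the comment at the end of Section~\ref{ss:lower}.

\medskip
\emph{Step 2: Leaf probabilities are polynomials.}
Fix a leaf $v$, and let $d_{v,i}$ be the number of queries to $x_i$ on the path to $v$. The probability of reaching $v$ is the trace of a fixed composition of linear maps applied to the initial density matrix. A query to $x_i$ is a conjugation by a matrix whose entries are affine in $\cos\theta_i$ and $\sin\theta_i$. All other maps are independent of $\theta$. The probability is therefore a polynomial of degree at most $2d_{v,i}$ in the pair $(\cos\theta_i,\sin\theta_i)$, for each $i$.

Given $k\in[0,1]^N$, choose an instance with $\cos\theta_i=\pm\sqrt{k_i}$ and $\sin\theta_i=\pm\sqrt{1-k_i}$, using $2N$ independent uniform signs. Let $p_v(k)$ be the probability of reaching $v$, averaged over these signs. The average removes every monomial with an odd exponent. Thus $p_v$ is a polynomial of degree at most $d_{v,i}$ in $k_i$. On $[0,1]^N$ we have $p_v\ge0$ and $\sum_vp_v=1$.

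\medskip
\emph{Step 3: A constraint on the query counts.}
Let $\hat f_v$ be the output at the leaf $v$. The signs do not affect $f_\alpha(x)$. So correctness implies, for every $k\in[0,1]^N$,
\[
\sum_vp_v(k)\cos\left(\frac{\hat f_v-\sum_i\alpha_ik_i}{\eps}\right)\ge\frac23\cos1-\frac13>e^{-4}.
\]
Put $D_{v,i}=d_{v,i}+\lceil t_i\rceil$. Then $D_{v,i}>d_{v,i}$ and $D_{v,i}\ge t_i$. Integrate over $k$ and apply Lemma~\ref{l:many} with $\tau_i=\alpha_i/\eps$ to get
\[
e^{-4}<\sum_v\left|\int p_v(k)\,e^{-\ii\sum_i\alpha_ik_i/\eps}\,dk\right|
\le\sum_ve^{-\sum_i\gamma(t_i,D_{v,i})}\int p_v(k)\,dk .
\]
The numbers $\int p_v$ are nonnegative and add up to $1$. Hence some leaf has $\sum_i\gamma(t_i,D_{v,i})<4$. Fix this leaf and drop the subscript $v$. We have found integers $d_i\ge0$ such that
\begin{equation}\label{eq:budget}
\sum_{i=1}^Nd_i\le Q,\qquad
\sum_{i=1}^N\left(\frac{t_i}{10D_i}\right)^{4D_i-2}<32,\qquad D_i=d_i+\lceil t_i\rceil .
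\end{equation}

\medskip
\emph{Step 4: The cutoff.}
Set $K=\min\{N,16Q\}$. If $D_i>1$, then $d_i\ge1$ or $t_i>1$. By Eq.~\eqref{eq:T}, there are at most $Q+T\le16Q$ such indices, and hence at most $K$. For the other indices, Eq.~\eqref{eq:budget} gives $\sum_{i:D_i=1}t_i^2<3200$. Since the $t_i$ are nonincreasing,
\begin{equation}\label{eq:variance}
\sum_{i>K}t_i^2<3200 .
\end{equation}

\medskip
\emph{Step 5: The weight beyond the cutoff.}
We claim that
\begin{equation}\label{eq:tail}
T_K\le2820\sqrt Q .
\end{equation}
This is trivial if $K=N$, so suppose $K<N$. Let $\beta=1/(20\sqrt Q)$. Define two distributions $\mathcal D_\pm$ on rotation instances as follows. For $i>K$, draw independent bits $z_i$ with mean $1/2\pm\beta$. Set $k_i=z_i$ if $\alpha_i>0$, and $k_i=1-z_i$ otherwise. For $i\le K$, set $k_i=0$. Finally, take $\theta_i=(1-k_i)\pi/2$.

Then $f_\alpha(x)/\eps$ differs by a known constant from $Y=\sum_{i>K}t_iz_i$. So the algorithm yields an estimate $\hat Y$ that is within $1$ of $Y$ with probability at least $2/3$. Under $\mathcal D_\pm$, the mean of $Y$ is $(1/2\pm\beta)T_K$, and its variance is at most $800$ by Eq.~\eqref{eq:variance}. By Chebyshev's inequality, $Y$ is within $140$ of its mean, except with probability $800/140^2<1/24$. Therefore
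\[
\Pr_{\mathcal D_\pm}\bigl[\,|\hat Y-(1/2\pm\beta)T_K|\le141\,\bigr]\ge\frac58 .
\]
If Eq.~\eqref{eq:tail} fails, then $\beta T_K>141$, and the two intervals are disjoint. The two distributions of $\hat Y$ then have total variation distance at least $1/4$.

On these instances, $U(x_i)$ is determined by the bit $z_i$. A classical randomized procedure can therefore reproduce the output distribution of the algorithm. It tracks the quantum state, samples the measurement outcomes, and reads $z_i$ when $x_i$ is first queried. It reads at most $Q$ bits, and each newly read bit is independent of the past. Thus $\hat Y$ is distributed as a randomized function of $Q$ independent bits with mean $1/2\pm\beta$, and this function is the same in both cases. The relative entropy between the two distributions of one bit is at most their $\chi^2$-divergence, which is $4\beta^2/(1/4-\beta^2)\le17\beta^2$. By Pinsker's inequality, the total variation distance is at most
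\[
\sqrt{17\beta^2Q/2}=\sqrt{17/800}<1/4 .
\]
This contradiction proves Eq.~\eqref{eq:tail}.

\medskip
\emph{Step 6: The logarithmic terms.}
Let $\lambda_i=5D_i\ln(10D_i/t_i)$. We have $t_i/(10D_i)\le1/10$ and $5D_i\ge(4D_i-2)+3$. So Eq.~\eqref{eq:budget} gives
\[
\sum_ie^{-\lambda_i}=\sum_i\left(\frac{t_i}{10D_i}\right)^{5D_i}<\frac{32}{1000}<\frac1e .
\]
Since $5\ln10>10$, we also have $\lambda_i/t_i\ge10D_i/t_i$. Hence
\[
r(t_i,\lambda_i)\le\frac{\lambda_i}{\ln(10D_i/t_i)}=5D_i .
\]
Lemma~\ref{l:r}(iii) now yields
\begin{equation}\label{eq:logs}
\sum_{i\le K}r(t_i,\ell_i)\le5\sum_{i\le K}D_i\le5(Q+T+K)\le160Q .
\end{equation}
Combining $K\le16Q$ with Eqs.~\eqref{eq:T}, \eqref{eq:tail} and~\eqref{eq:logs}, we conclude that
\[
\calC(\alpha,\eps)\le\calC_K\le(15+16+160+2820^2)\,Q .\qedhere
\]
\end{proof}

\begin{remark}[Finite gate sets]
Exact rotations are not essential. Take a finite gate set that is closed under inverses and generates a dense subgroup of $\mathrm{SU}(2)$. Let $T>4$, and assume $Q\le2T^2$, since otherwise $Q\ge\calC$ already. By the Solovay--Kitaev theorem~\cite{sk}, every rotation is within $1/(1000(Q+T))$ in operator norm of a circuit with $\operatorname{polylog}(T)$ gates. This replacement changes the output distribution by at most $1/1000$ in total variation, and it changes $f_\alpha(x)$ by less than $\eps$. So if an algorithm is correct on such circuits, the median of three runs solves all rotation instances to precision $2\eps$. Since $\calC(\alpha,2\eps)\ge\calC(\alpha,\eps)/4$, the same lower bound follows.
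\end{remark}

\section{Evaluating the complexity measure}\label{a:evaluate}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
By Theorem~\ref{thm:main}, it suffices to prove the statements for $\calC$.

\emph{The extreme cutoffs.}
We have $\calC_0=T+T^2\le2T^2$. By Lemma~\ref{l:r}(i) and (ii), $\calC_N\le T+N+r(T,N\ell_N)$. Moreover $\ln(e+N\ell_N/T)\le\ln(e+N^2)\le2\ell_N$, so $N\le2r(T,N\ell_N)$. Thus
\[
\calC=\calO\bigl(\min\{T^2,\ T+r(T,N\ell_N)\}\bigr).
\]
Since $r(T,N\ell_N)\le N\ell_N$, this also gives the first and third bounds in Eq.~\eqref{eq:compare}.

\emph{Equal magnitudes.}
Let $t_i=T/N$ for all $i$. If $K\le N/2$, then $\calC_K\ge T_K^2\ge T^2/4$. If $K>N/2$, then at least $N/4$ indices satisfy $N/4\le i\le K$. Each of them has $\ell_N\le\ell_i+\ln4\le3\ell_i$. By Lemma~\ref{l:r}(i),
\[
\calC_K\ge T+\frac N4\,r\!\left(\frac TN,\frac{\ell_N}3\right)\ge T+\frac{r(T,N\ell_N)}{12}.
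\]
This matches the upper bound, and the last column of the table follows by substitution. The middle column uses $\|\alpha\|_{2/3}/\eps=\sqrt N\,T$ for equal magnitudes.

\emph{Comparison with the $2/3$-norm.}
Let $W=\|\alpha\|_{2/3}/\eps=(\sum_it_i^{2/3})^{3/2}$, so that $W\ge T$. Take $K=\min\{N,\lceil W\rceil\}$. Since the $t_i$ are nonincreasing, $t_i\le Wi^{-3/2}$. For $i>K$ this gives $t_i\le W^{-1/2}$, and hence
\[
T_K\le W^{-1/6}\sum_it_i^{2/3}=\sqrt W .
\]
For $W^{3/4}\le i\le K$ it gives $t_i\le W^{-1/8}$, so $r(t_i,\ell_i)\le\ell_K/\ln(e+W^{1/8})=\calO(1)$. The indices $i<W^{3/4}$ contribute at most $W^{3/4}\ell_K=\calO(W)$ to $\sum_{i\le K}r(t_i,\ell_i)$. Altogether $\calC_K=\calO(W)$, which is the second bound in Eq.~\eqref{eq:compare}.
\end{proof}

\end{document}
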